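# Learning Correlation-Robust Auctions from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlation-robust auction maximizes the worst-case revenue over all joint distributions with given marginals. Yang & Bei (2021) asked how many samples are needed to learn such an auction. We answer this question for randomized, dominant-strategy, ex-post individually rational single-item auctions with $n\ge3$ bidders.

For values in $[0,1]$, a small additive error $\epsilon$ and failure probability $\delta\le1/3$, the number of samples per bidder is $\Theta(\epsilon^{-2}\log(n/\delta))$. For values in $[1,H]$ with $H\ge2$ and a multiplicative error, it is $\Theta(H\epsilon^{-2}\log(n/\delta))$. The dependence on $n$ is exponentially smaller than for the optimal auction with independent bidders. Logarithmically many samples also suffice for marginals with monotone hazard rates, and for bounded values under any matroid constraint.

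For regular marginals the comparison is reversed: learning any fixed fraction of the optimal guarantee takes $2^{\Theta(n)}$ samples. All our bounds concern samples, not running time.

## 1. Introduction

The revenue that a seller can obtain depends on what she knows about the bidders' values. If the values are independent and their distributions are known, Myerson (1981) gives the optimal auction. If the distributions must be learned from data, the number of samples per bidder grows linearly with the number of bidders $n$, up to logarithmic factors (Cole & Roughgarden, 2014; Guo et al., 2019).

Values are often correlated, and there are two standard responses. The first is to exploit the correlation, as Crémer & McLean (1988) do. Yang & Bei (2021) show that learning their auction becomes arbitrarily expensive when the correlation is weak or some type is rare.

The second response is to guard against the correlation. In the *correlation-robust* model (Carroll, 2017; Bei et al., 2019), the seller knows only each bidder's marginal distribution, and an auction is evaluated on the worst joint distribution with these marginals. A main argument for this model is that marginals are easy to estimate. Yang and Bei close their paper by asking for its sample complexity.

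Good estimates of the marginals do not obviously give a good auction. Suppose that each estimate is wrong on an event of probability $\gamma$. The adversary who chooses the correlation can make these events disjoint. Once $n\ge1/\gamma$, some estimate may be wrong at every profile. This suggests that each marginal must be learned to an accuracy that shrinks with $n$. We show that for bounded values it need not be.

### 1.1. Our Results

Table 1 lists our bounds next to those for independent bidders.

*Table 1. Samples per bidder for a single item. The error is additive in the first row and multiplicative in the others. Our lower bounds in the first two rows assume $n\ge3$, $H\ge2$, $\epsilon\le1/130$ and $\delta\le1/3$. Our last entry is for fixed $\epsilon\in(0,1)$ and $\delta\le1/3$.*

| Marginals | Independent (Guo et al., 2019) | Correlation-robust (this paper) |
|---|---|---|
| $[0,1]$ | $\tilde\Theta(n\epsilon^{-2})$ | $\Theta(\epsilon^{-2}\log(n/\delta))$ |
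| $[1,H]$ | $\tilde\Theta(nH\epsilon^{-2})$ | $\Theta(H\epsilon^{-2}\log(n/\delta))$ |
| Monotone hazard rate | $\tilde O(n\epsilon^{-2})$ | $O(\epsilon^{-2}\log(2/\epsilon)\log(2n/\delta))$ |
| Regular | $\tilde\Theta(n\epsilon^{-3})$ | $2^{\Theta(n)}$ |

The bidders may be asymmetric and their values continuous. We assume nothing about the correlation, either in the data or in the auction. Section 6 extends the logarithmic dependence on $n$, for bounded values, to every matroid constraint.

The upper bounds rest on a stability theorem for the optimal guarantee whose constant does not depend on $n$. By duality, an optimal auction comes with an additively separable lower bound on its revenue. The danger is that this bound relies on many bidders all avoiding unusually low values. We remove this reliance with a *stand-in auction*. When a bidder bids unusually low, the auction simulates her at a higher value and sells her share to another bidder. The stand-in's own bid must be capped to preserve her incentives. The cost of the cap is governed by the same quantity at a coarser scale, and an induction over scales completes the argument.

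For regular marginals, $k$ bidders can jointly guarantee revenue from $k$ different scales of value. The highest of these scales has probability $2^{-k}$. We show that no auction can prepare for all values of $k$ at once.

### 1.2. Related Work

Carroll (2017) and Gravin & Lu (2018) study correlation-robust selling of several goods to one buyer. Separable dual bounds of the kind we use are standard in this literature. Bei et al. (2019) consider a single item with many bidders and prove that sequential posted prices give a constant approximation. He & Li (2022) and Zhang (2021) identify asymptotically or exactly optimal auctions under conditions on the marginals. These works take the marginals as known. We are not aware of earlier sample bounds for the multi-bidder problem.

Huang et al. (2018) study the sample complexity for one bidder. For independent bidders, Devanur et al. (2016) prove revenue monotonicity, and Guo et al. (2019) optimize against a pessimistic empirical distribution. We borrow both ideas. Cai & Daskalakis (2017), Brustle et al. (2020) and Guo et al. (2021) design auctions that tolerate errors in the distributions of independent bidders, with losses that accumulate over the bidders.

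Fu et al. (2014) and Yang & Bei (2021) use samples to extract the full surplus from correlated bidders. Dobzinski & Uziely (2018) show that, for a fixed correlated prior, losing even the lowest bidder can cost a constant fraction of the revenue. Our treatment of low bidders therefore has to use the structure of the robust problem.

## 2. Preliminaries

There are $n$ bidders with nonnegative values $v=(v_1,\dots,v_n)$ and marginals $F=(F_1,\dots,F_n)$. Let $\Pi(F)$ be the set of joint distributions with these marginals. We write $F\succeq G$ if each $F_i$ stochastically dominates $G_i$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. The letter $C$ denotes absolute constants, which we do not optimize.

**Auctions.** An auction $M$ has measurable allocation probabilities $x_i(v)$, nondecreasing in $v_i$, with $\sum_ix_i(v)\le1$. Its payments and revenue are

$$p_i(v)=\int_0^{v_i}\big(x_i(v)-x_i(t,v_{-i})\big)\,dt,\qquad R_M(v)=\sum_ip_i(v).\tag{1}$$

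Every dominant-strategy, ex-post individually rational auction has such an allocation rule, with payments at most those in Eq. 1 (Myerson, 1981). Equivalently, each bidder faces a random, possibly infinite price whose distribution depends on the other bids.

We often use the following consequence of Eq. 1. If bidder $i$'s allocation is set to zero below some threshold, her payment at values at or above the threshold does not decrease.

**Definition 1** (Robust revenue)**.** *Let $\mathrm{Rev}(\pi)=\sup_M\mathbb E_\pi[R_M]$, and define*

$$\mathrm{Rob}(M,F)=\inf_{\pi\in\Pi(F)}\mathbb E_\pi[R_M],\qquad \mathrm{Opt}(F)=\sup_M\mathrm{Rob}(M,F),\qquad \mathrm{Val}(F)=\inf_{\pi\in\Pi(F)}\mathrm{Rev}(\pi).$$

Clearly $\mathrm{Opt}(F)\le\mathrm{Val}(F)$. We prove upper bounds against $\mathrm{Val}$ and lower bounds against $\mathrm{Opt}$.

**Sample complexity.** A learner receives $m$ i.i.d. samples from each $F_i$. With probability $1-\delta$ it must output $M$ with $\mathrm{Rob}(M,F)\ge\mathrm{Opt}(F)-\epsilon$ (additive error) or $\mathrm{Rob}(M,F)\ge(1-\epsilon)\mathrm{Opt}(F)$ (multiplicative error). Our upper bounds allow any dependence between the samples of different bidders. Our lower bounds hold when all samples are independent.

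We use the DKW inequality (Massart, 1990): the empirical distribution function of $m$ samples has uniform error above $z$ with probability at most $2e^{-2mz^2}$.

**Basic properties.** The next three lemmas adapt familiar arguments to the robust setting.

**Lemma 1** (Monotonicity)**.** *If $F\succeq G$, then $\mathrm{Val}(F)\ge\mathrm{Val}(G)$.*

*Proof.* Let $v\sim\pi\in\Pi(F)$, and let $\xi$ be independent and uniform on $(0,1)$. Put $\phi_i(t)=G_i^{-1}\big((1-\xi)F_i(t-)+\xi F_i(t)\big)$. Then $\phi_i$ is nondecreasing, $\phi_i(t)\le t$, and the law $\pi'$ of $\phi(v)$ lies in $\Pi(G)$.

Given an auction $(x',p')$, define $x(v)=\mathbb E_\xi[x'(\phi(v))]$. For each $\xi$, restrict the integral in Eq. 1 to $[0,\phi_i(v_i)]$ and use $\phi_i(t)\le t$. This gives $p_i(v)\ge\mathbb E_\xi[p_i'(\phi(v))]$. Hence $\mathrm{Rev}(\pi)\ge\mathrm{Rev}(\pi')$. ∎

**Lemma 2** (Subadditivity)**.** *If $v\sim\pi$ and $v'\sim\pi'$ are independent, and $\pi''$ is the law of $v\vee v'$, then $\mathrm{Rev}(\pi'')\le\mathrm{Rev}(\pi)+\mathrm{Rev}(\pi')$.*

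*Proof.* Fix an auction $(x,p)$. For fixed $v'$, the rule $x_i(v\vee v')\mathbf 1[v_i\ge v_i']$ is an auction on $v$. It charges bidder $i$ at least $p_i(v\vee v')\mathbf 1[v_i\ge v'_i]$. These terms therefore have expected sum at most $\mathrm{Rev}(\pi)$. Exchange the roles of $v$ and $v'$ and add. ∎

Now let each $G_i$ be supported on a finite grid containing $0$. A *step* is a pair $e=(i,t)$, where $t>0$ is in bidder $i$'s grid. Its *level* is $u_e=\Pr_{G_i}[v_i<t]$. A *grid auction* rounds each bid down to its grid, so its revenue depends only on the rounded profile.

**Definition 2** (Certificate)**.** *A certificate consists of a grid auction $M$, a number $c\in\mathbb R$ and weights $w_e\ge0$ such that*

$$R_M(v)\ge c+\sum_i\lambda_i(v_i)\quad\text{for all }v,\qquad\text{where }\lambda_i(z)=\sum_{t\le z}w_{(i,t)}.\tag{2}$$

*Its value is $c+\sum_ew_e(1-u_e)$.*

Each $\lambda_i$ is nondecreasing, so $\mathrm{Rob}(M,F)$ is at least this value for every $F\succeq G$.

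**Lemma 3** (Duality)**.** *The largest value of a certificate is $\mathrm{Val}(G)$, and it is the optimum of a finite linear program.*

*Proof.* It suffices to impose Eq. 2 on grid profiles, where it is linear in $(x,c,w)$. Fix $M$. By linear programming duality, the best value is the minimum of $\mathbb E_\pi[R_M]$ over distributions $\pi$ on the grid whose marginals dominate $G$. The minimax theorem lets us exchange this minimum with the maximum over grid auctions. Grid auctions attain $\mathrm{Rev}(\pi)$, since rounding bids down does not lower payments at grid points. Finally, the minimum of $\mathrm{Rev}(\pi)$ is $\mathrm{Val}(G)$ by Lemma 1. ∎

## 3. The Upper Bound

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\rho\in(0,1]$, and let the marginals $F$ be supported on $[0,1]$. If*

$$m\ge C\rho^{-1}\epsilon^{-2}\ln(2n/\delta),$$

*then with probability at least $1-\delta$, Algorithm 1 returns an auction $M$ with*

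$$\mathrm{Rob}(M,F)\ge(1-\epsilon)\mathrm{Val}(F)-\epsilon\rho.$$

Taking $\rho=1$ gives the upper bound in the first row of Table 1. For values in $[1,H]$, divide by $H$ and take $\rho=1/H$. Then $\mathrm{Val}(F)\ge\rho$, which gives the second row.

The algorithm uses a confidence band that narrows in both tails. For $\kappa>0$, let

$$h=\kappa\sqrt\rho,\qquad \psi_\kappa(u)=\min\Big\{h\,(u\vee h^{5/3})^{2/5},\ \kappa(1-u+\rho)\Big\}.\tag{3}$$

For Theorem 1, we take $\kappa$ to be a sufficiently small absolute constant times $\epsilon$.

---

**Algorithm 1** Pessimistic correlation-robust auction

**Input:** $m$ samples from each marginal, and parameters $\kappa$ and $\rho$
**Output:** an auction

**Step 1.** Let $\hat u_i(t)$ be the fraction of bidder $i$'s samples that are less than $t$. Her grid consists of $0$, $1$ and her samples.

**Step 2.** Define $F_i^-$ on this grid by $\Pr[v_i<t]=\min\{1,\hat u_i(t)+2\psi_\kappa(\hat u_i(t))\}$ for $t\in(0,1]$.

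**Step 3.** Compute an optimal certificate for $F^-$ and return its auction.

---

The proof has three parts:

1. we build stand-in auctions, which limit the damage done by unusually low values;
2. we deduce that $\mathrm{Val}$ changes little inside the band, whatever $n$ is;
3. we show that the true marginals lie in the band.

### 3.1. Stand-In Auctions

In Sections 3.1 and 3.2, we fix marginals $G$ on finite grids in $[0,1]$ and an optimal certificate $(M,c,w)$. Let $V=\mathrm{Val}(G)$, and put

$$W(s)=\sum_{e:\,u_e>s}w_e,\qquad \ell(s)=\sum_{e:\,u_e\le s}w_eu_e.$$

**Lemma 4.** *We have $\sum_ew_eu_e\le1$ and $\sum_ew_eu_e(1-u_e)\le V$.*

*Proof.* At the highest grid profile, Eq. 2 gives $c+\sum_ew_e\le1$. Subtracting the value $V\ge0$ proves the first claim.

Let $G_i^{(2)}$ be the law of the maximum of two independent draws from $G_i$. Under $G^{(2)}$, step $e$ has level $u_e^2$, so the certificate has value $V+\sum_ew_eu_e(1-u_e)$. This is at most $\mathrm{Val}(G^{(2)})$, which is at most $2V$ by Lemma 2. ∎

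Lemma 4 controls the weights at levels bounded away from zero. The difficulty lies in the small levels.

Fix $0<s\le1/2$ and $s\le\theta\le1$. Bidder $i$'s *floor* $a_i$ is her largest grid point $t$ with $\Pr_{G_i}[v_i<t]\le s$. Her *cap* $b_i\ge a_i$ is defined in the same way with $\theta$ in place of $s$. Number the bidders so that $a_1\ge\dots\ge a_n$. Posting the price $a_1$ to bidder 1 shows that $a_1\le2V$. Define

$$\Phi_s(v)=c+\sum_i\lambda_i(v_i\vee a_i).$$

This is the revenue that the certificate would promise if nobody fell below her floor.

Call bidder $i$ *absent* if $v_i<a_i$. A *stand-in rule* assigns to each $j$ either a bidder $k(j)<j$ or nobody. It defines an auction $M'$ as follows.

- If nobody is absent, run $M$.
- Otherwise, let $j$ be the first absent bidder and let $k=k(j)$. Let $\tilde v$ be $v\vee a$, with coordinate $k$ replaced by $v_k\wedge b_k$ if $k$ exists.
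- Absent bidders receive nothing, and every other bidder $i$ receives $x_i(\tilde v)$.
- If $k$ exists and $v_k\ge b_k$, she also receives the shares $x_i(\tilde v)$ of all absent bidders.

We say that $M'$ *fails* at $v$ if somebody is absent and either $k$ does not exist or $v_k<b_k$.

**Lemma 5.** *The rule $M'$ is an auction, and*

$$R_{M'}(v)\ge\Phi_s(v)-\big(\lambda_k(v_k)-\lambda_k(b_k)\big)_+-a_1\mathbf 1[M'\text{ fails}],\tag{4}$$

*where the middle term is omitted if there is no stand-in at $v$.*

*Proof.* The allocations sum to at most one. Fix $i$ and $v_{-i}$. Bidder $i$ receives nothing for bids below $a_i$. For bids $t\ge a_i$, neither the absent set nor the stand-in depends on $t$.

If $i$ is not this stand-in, her allocation is $x_i(t,\tilde v_{-i})\mathbf 1[t\ge a_i]$. This is monotone, and when she is not absent she pays at least $p_i(\tilde v)$.

If $i=k$, her allocation is

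$$x_k(t\wedge b_k,\tilde v_{-k})\mathbf 1[t\ge a_k]+\sigma\mathbf 1[t\ge b_k],$$

where $\sigma$ is the absent bidders' total share at $(b_k,\tilde v_{-k})$. Because of the cap, $\sigma$ does not depend on $t$. So this allocation is monotone too, and she pays at least $p_k(\tilde v)+\sigma b_k\mathbf 1[v_k\ge b_k]$.

In $M$, an absent bidder $i$ pays at most $a_ix_i(\tilde v)$. These payments total at most $a_1$. If $M'$ does not fail, they total at most $\sigma a_j\le\sigma a_k\le\sigma b_k$, so the stand-in covers them. Thus $R_{M'}(v)\ge R_M(\tilde v)-a_1\mathbf 1[M'\text{ fails}]$. Now apply Eq. 2 at $\tilde v$. ∎

Call marginals $G'\preceq G$ on the same grids *$s$-close* if their levels satisfy $u_e'\le2(u_e\vee s)$ for all $e$. Define

$$\mathcal E(s)=\sup_{G'\ s\text{-close}}\big(\mathbb E_{G'}[\Phi_s]-\mathrm{Val}(G')\big).$$

The expectation depends only on the marginals, because $\Phi_s$ is separable. Since $G$ itself is $s$-close and $\mathbb E_G[\Phi_s]=V+\ell(s)$, we have

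$$\ell(s)\le\mathcal E(s).\tag{5}$$

**Lemma 6.** *For $0<s\le1/2$ and $s\le\theta\le1$,*

$$\text{(a)}\quad\mathcal E(s)\le C\ln(1/s)\,\big(\theta+sW(\theta)\big),\qquad\qquad\text{(b)}\quad\mathcal E(s)\le13Vs^{1/3}.$$

*Proof.* Take any joint distribution with $s$-close marginals. Each bidder is below her floor with probability at most $2s$, and below her cap with probability at most $2\theta$. It suffices to choose a stand-in rule and bound the expectations of the two losses in Eq. 4.

(a) Let $o_i=\lambda_i(1)-\lambda_i(b_i)$, so that $\sum_io_i=W(\theta)$. Let $D=\lceil\log_2(1/s)\rceil$. For $0\le d\le D$ with $2^d<n$, choose $k_d$ among the first $2^d$ bidders with $o_{k_d}\le2^{-d}W(\theta)$. Bidder 1 has no stand-in. For $j\ge2$, set $k(j)=k_d$, where $d\le D$ is largest with $2^d<j$.

Index $d$ is used with probability at most $2^{d+1}s$. For $d<D$, this holds because one of the $2^d$ bidders in $(2^d,2^{d+1}]$ must be absent. For $d=D$, the bound exceeds one. Hence the first loss has expectation at most $2(D+1)sW(\theta)$.

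A failure requires bidder 1 to be absent or some $k_d$ to be below her cap. It has probability at most $2s+2(D+1)\theta$. Since $a_1\le1$, part (a) follows.

(b) Take $\theta=s^{1/3}$ and $N=\lceil s^{-2/3}\rceil$. Let $g_i=\mathbb E_{G_i}[(\lambda_i(v_i)-\lambda_i(b_i))_+]$. By Lemma 4,

$$\sum_ig_i=\sum_{e:\,u_e>\theta}w_e(1-u_e)\le V/\theta.\tag{6}$$

Give the first $N$ bidders no stand-in. If $n>N$, give all other bidders the same stand-in $k\le N$, chosen with $g_k\le V/(N\theta)$. The marginals are dominated by $G$, so the first loss has expectation at most $g_k\le Vs^{1/3}$. The second has expectation at most $2V(2Ns+2\theta)\le12Vs^{1/3}$. ∎

### 3.2. Stability of the Optimal Guarantee

Lemma 6(a) bounds the weight near level $s$ in terms of the weight above a much larger level $\theta$. We now iterate this bound.

**Lemma 7.** *For $0<s\le1/2$, we have $\ell(s)\le\mathcal E(s)\le C\sqrt V\,s^{37/60}$.*

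*Proof.* We first show that, for an absolute constant $K\ge1$,

$$W(s)\le Ks^{-1/10}\qquad(0<s\le1).\tag{7}$$

Suppose that Eq. 7 holds on $[s,1]$. Lemma 6(a) with $\theta=s^{19/20}$ gives

$$\mathcal E(s)\le C_1K\ln(1/s)\,s^{9/10+1/200},\tag{8}$$

where $C_1$ does not depend on $K$. By Eq. 5,

$$W(s/2)\le W(s)+\frac{2\ell(s)}s\le Ks^{-1/10}\Big(1+2C_1\ln(1/s)\,s^{1/200}\Big).$$

Choose $s_*\le1/2$ so that the last factor is at most $2^{1/10}$ for all $s\le s_*$, and put $K=2/s_*$. Lemma 4 gives $W(s)\le1/s$, so Eq. 7 holds on $[s_*/2,1]$. If it holds on $[z,1]$ with $z\le s_*/2$, applying the display to $s\in[z,2z]$ extends it to $[z/2,1]$. This proves Eq. 7.

Eq. 8 now holds for all $s\le1/2$, so $\mathcal E(s)\le Cs^{9/10}$. The lemma follows by taking the geometric mean of this bound and Lemma 6(b). ∎

The important feature of the exponent $37/60$ is that it exceeds $1/2$. This makes the sampling errors summable over scales.

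**Lemma 8** (Stability)**.** *Let $\kappa\le1/2$, and let $G'$ be marginals on the same grids with $0\le u'_e-u_e\le\psi_\kappa(u_e)$ for every step $e$. Then*

$$\mathrm{Val}(G')\ge V-C\kappa(V+\rho).$$

*Proof.* Put $s=h^{5/3}$. Then $\psi_\kappa(u)\le s^{3/5}(u\vee s)^{2/5}\le u\vee s$, so $G'$ is $s$-close. Steps of level at most $s$ contribute their full weight to $\Phi_s$. Therefore

$$\mathrm{Val}(G')\ge\mathbb E_{G'}[\Phi_s]-\mathcal E(s)\ge V-\sum_{e:\,u_e>s}w_e\psi_\kappa(u_e)-\mathcal E(s).\tag{9}$$

Lemma 7 gives $\mathcal E(s)\le C\sqrt V\,s^{3/5}=Ch\sqrt V$. For $j\ge1$, the terms of the sum with $u_e\in(2^{-j-1},2^{-j}]$ contribute at most

$$h\,2^{3(j+1)/5}\,\ell(2^{-j})\le Ch\sqrt V\,2^{-j/60}.\tag{10}$$

By Lemma 4, the terms with $u_e>1/2$ contribute at most

$$2\kappa\sum_ew_eu_e(1-u_e+\rho)\le2\kappa(V+\rho).$$

Sum these bounds and use $h\sqrt V=\kappa\sqrt{\rho V}\le\kappa(V+\rho)$. ∎

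### 3.3. Algorithm Analysis

**Lemma 9.** *Let $\kappa\le1$, $m\ge Ch^{-2}\ln(2n/\delta)$ and $u_i(t)=\Pr_{F_i}[v_i<t]$. With probability at least $1-\delta$, we have $|\hat u_i(t)-u_i(t)|\le\psi_\kappa(u_i(t))$ for all $i$ and $t$.*

*Proof.* By the quantile transformation, it suffices to consider uniform samples on $[0,1]$. Write $\hat u$ for the empirical mass of $[0,u]$. For fixed $s\le1$ and $y\ge1$, with probability at least $1-4e^{-y}$,

$$\sup_{u\le s}|\hat u-u|\le4\big(\sqrt{sy/m}+y/m\big).\tag{11}$$

To see this, let $N$ count the samples in $[0,s]$. Bernstein's inequality gives $|N-ms|\le\sqrt{2msy}+y$. Conditional on $N$, the DKW inequality gives $\sup_{u\le s}|m\hat u-Nu/s|\le\sqrt{Ny/2}$. Each bound fails with probability at most $2e^{-y}$, and together they imply Eq. 11. The same holds at the upper end of the interval.

Let $L=\ln(16n/\delta)$ and write $m=ALh^{-2}$, where $A$ is at least a large constant.

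At the lower end, apply Eq. 11 with $y=L+j$ for each $s=2^{-j}\ge h^{5/3}$, $j\ge0$. Since $h\le\sqrt s$, the error is at most

$$8A^{-1/2}(1+j)h\sqrt s\le CA^{-1/2}hs^{2/5}.$$

At the upper end, apply it with $y=L+j$ and $s=\min\{1,2^j\rho\}$ for each $j\ge0$. The error is at most $8A^{-1/2}\kappa2^j\rho$.

For a given $u$, use at each end the smallest interval that contains $u$. For large $A$, this gives the two bounds in Eq. 3. The total failure probability is at most $8n\sum_{j\ge0}e^{-L-j}\le\delta$. ∎

*Proof of Theorem 1.* Assume that $\kappa\le1/40$ and that the event of Lemma 9 holds. The function $\psi=\psi_\kappa$ is $2/5$-Lipschitz. Hence $u\mapsto u\pm2\psi(u)$ is increasing, and $F^-$ is well defined. Define $F^+$ on the same grids by

$$\Pr[v_i<t]=\max\{0,\hat u_i(t)-2\psi(\hat u_i(t))\}\qquad(0<t\le1).$$

The Lipschitz bound turns $|\hat u-u|\le\psi(u)$ into $|\hat u-u|\le2\psi(\hat u)$. Thus $F^-\preceq F\preceq F^+$.

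Let $u^-$ and $u^+$ be the levels of a step under $F^-$ and $F^+$. The Lipschitz bound also gives $\psi(u^+)\ge\psi(\hat u)/5$, so

$$0\le u^--u^+\le4\psi(\hat u)\le20\psi(u^+)\le\psi_{20\kappa}(u^+).$$

Apply Lemma 8 with $G=F^+$ and $G'=F^-$. If $\kappa/\epsilon$ is a small enough constant, Lemmas 3, 8 and 1 give, in turn,

$$\mathrm{Rob}(M,F)\ge\mathrm{Val}(F^-)\ge(1-\epsilon)\mathrm{Val}(F^+)-\epsilon\rho\ge(1-\epsilon)\mathrm{Val}(F)-\epsilon\rho.\qquad∎$$

**Computational complexity.** The linear program in Step 3 has size exponential in $n$. We make no claim that the learner is efficient.

## 4. The Lower Bound

The first two upper bounds in Table 1 are optimal in all parameters.

**Theorem 2.** *Let $n\ge3$, $\epsilon\le1/130$ and $\delta\le1/3$. Additive error $\epsilon$ for values in $[0,1]$ requires $\Omega(\epsilon^{-2}\log(n/\delta))$ samples per bidder. For $H\ge2$, multiplicative error $\epsilon$ for values in $[1,H]$ requires $\Omega(H\epsilon^{-2}\log(n/\delta))$ samples per bidder.*

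In our instances, the right price for one bidder depends on whether any other bidder is slightly stronger than the rest.

### 4.1. Construction of Hard Instances

Fix $q\le1/4$ and $\Delta\le1/2$. Bidder 1 has value $1$ with probability $2q$, value $1/2$ with probability $q$, and value $0$ otherwise. Bidder 2 always has value $0$. The remaining $n-2$ bidders, the *rivals*, have values in $\{0,1\}$.

In the null instance, every rival has value $1$ with probability $q(1-\Delta)$. In the $j$th alternative, rival $j$ has value $1$ with probability $q(1+\Delta)$ instead. Let $\bar q$ be the largest such probability in the instance.

### 4.2. Analysis of Hard Instances

**Lemma 10.** *For an auction $M$, let $z=x_1(1/2,0,\dots,0)$. In each of these instances,*

$$\mathrm{Rob}(M,F)\le2q+\tfrac z2(\bar q-q),\qquad \mathrm{Opt}(F)=2q+\tfrac12(\bar q-q)_+.$$

*Proof.* Couple the values so that the event $E$ that some rival has value $1$ has probability $\bar q$ and is contained in $\{v_1=1\}$. Outside $E$, bidder 1 pays at most $z/2$ at value $1/2$ and at most $1-z/2$ at value $1$. The revenue is therefore at most $\bar q+(2q-\bar q)(1-z/2)+qz/2$. This is the first bound, and it also bounds $\mathrm{Opt}(F)$ from above.

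For the reverse inequality, offer the item to the rivals at price $1$, and then to bidder 1 at price $p\in\{1/2,1\}$. The revenue is at least $(1-p)\mathbf 1_E+p\mathbf 1[v_1\ge p]$, and $\Pr[E]\ge\bar q$ under every coupling. Choose the better $p$. ∎

*Proof of Theorem 2.* By Lemma 10, an auction with additive error below $q\Delta/4$ has $z<1/2$ in the null instance and $z>1/2$ in every alternative. A successful learner thus distinguishes the null sample distribution $P_0$ from the uniform mixture $P_1$ of the alternatives, with both errors at most $\delta$. By Cauchy–Schwarz,

$$\chi^2(P_1\Vert P_0)\ge\frac{(1-2\delta)^2}\delta\ge\frac1{9\delta}.$$

The $\chi^2$-divergence of one sample of the stronger rival from one sample of an ordinary rival is at most $11q\Delta^2$. Under $P_0$, the likelihood ratios of the alternatives are independent and have mean one. Hence

$$\chi^2(P_1\Vert P_0)\le\frac{e^{11mq\Delta^2}-1}{n-2}.$$

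It follows that $m=\Omega(q^{-1}\Delta^{-2}\log(n/\delta))$. Taking $q=1/4$ and $\Delta=17\epsilon$ proves the first claim.

For the second, take $q=1/(4H)$ and $\Delta=65\epsilon$, and replace each value $v_i$ by $1+(H-1)v_i$. By Eq. 1, any auction on the new values earns at most $1$ plus $H-1$ times the revenue of the corresponding auction on the old values. The posted prices of Lemma 10, transformed in the same way, attain this bound if an unsold item goes to bidder 2 at price $1$.

The new optimum is therefore $1+(H-1)\mathrm{Opt}(F)\le2$. Multiplicative error $\epsilon$ yields additive error at most $2\epsilon/(H-1)<q\Delta/4$ on the old values, and the same testing bound applies. ∎

## 5. Generalization to Unbounded Valuations

A continuous marginal has a *monotone hazard rate* (MHR) if $-\ln\Pr[v_i>t]$ is convex in $t$. A marginal is *regular* if its revenue curve $q\mapsto qF_i^{-1}(1-q)$ is concave on $(0,1)$. This definition allows an atom at the top of the support.

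Write $F\wedge T$ for the marginals of $v_i\wedge T$. In both upper bounds below, a first batch of samples selects $T$. We then run Algorithm 1 on a second batch, truncated at $T$ and rescaled. Its certificate remains valid for $F$, since $F\succeq F\wedge T$.

### 5.1. The Upper Bound for MHR Marginals

**Theorem 3.** *For MHR marginals, $O(\epsilon^{-2}\log(2/\epsilon)\log(2n/\delta))$ samples per bidder suffice for multiplicative error $\epsilon$.*

*Proof.* Let $\mu$ be the largest empirical median in a batch of $O(\log(2n/\delta))$ samples. By the DKW inequality, with probability $1-\delta/2$, all bidders have $\Pr[v_i>\mu]\le2/3$ and some bidder has $\Pr[v_i\ge\mu]\ge1/3$. Convexity gives $\Pr[v_i\ge t]\le(2/3)^{t/\mu}$ for $t\ge\mu$.

Let $T=C\mu\ln(2/\epsilon)$, and let $Z\ge0$ satisfy $\Pr[Z\ge t]=(2/3)^{(t\vee T)/\mu}$ for $t>0$. Then $\mathbb E[Z]\le\epsilon\mu$. If $v$ has marginals $F\wedge T$ and is independent of $Z$, the marginals of $v\vee(Z,\dots,Z)$ dominate $F$. Lemmas 1 and 2 give

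$$\mathrm{Val}(F)\le\mathrm{Val}(F\wedge T)+\epsilon\mu.$$

A posted price shows that $\mathrm{Val}(F\wedge T)\ge\mu/3$. Apply Theorem 1 with $\rho=\mu/T$, and rescale $\epsilon$ by a constant. ∎

### 5.2. The Upper Bound for Regular Marginals

**Theorem 4.** *For regular marginals, $2^{O((n+\log(1/\epsilon))/\epsilon)}\log(2/\delta)$ samples per bidder suffice for multiplicative error $\epsilon$.*

*Proof.* Assume that $\epsilon\le1/2$ and that the values are not all identically zero. Let $T_0$ be the largest empirical $(1-\epsilon/2)$-quantile in a batch of $O(\epsilon^{-2}\log(2n/\delta))$ samples. With probability $1-\delta/2$, all bidders have $\Pr[v_i>T_0]\le\epsilon$ and some bidder has $\Pr[v_i\ge T_0]\ge\epsilon/4$. Concavity and nonnegativity of the revenue curve then give

$$t\Pr[v_i\ge t]\le\frac{T\Pr[v_i\ge T]}{1-\epsilon}\qquad(t\ge T>T_0).\tag{12}$$

Put $T_l=2^lT_0$ and $D=\lceil(2n+3+\log_2(n/\epsilon))/\epsilon\rceil$. We claim that

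$$\mathrm{Val}(F)\le(1+5\epsilon)\mathrm{Val}(F\wedge T_D).\tag{13}$$

Since $\mathrm{Val}(F\wedge T_D)\ge\epsilon T_0/4$, the theorem follows from Eq. 13 and Theorem 1 with $\rho=\epsilon2^{-D}/4$.

To prove the claim, let $v\sim\pi\in\Pi(F\wedge T_D)$ and $A=\mathrm{Rev}(\pi)$. Let $y$ be the second-highest value, or $0$ if $n=1$. The second-price auction gives $\mathbb E[y]\le A$. Define

$$Z_l=(y\wedge T_l)\mathbf 1[y\ge\epsilon T_l/n]+nT_l\mathbf 1[y\ge T_l].$$

Summing separately over $T_l\le y$ and $y<T_l\le ny/\epsilon$ gives $\sum_{l=1}^DZ_l\le(2n+3+\log_2(n/\epsilon))y$. So some $l\in\{1,\dots,D\}$ has $\mathbb E[Z_l]\le\epsilon A$.

Set $T=T_l$, and call bidder $i$ *high* if $v_i\ge T$. Redraw each high bidder's value independently from $F_i$ conditioned on $[T,\infty)$. The new profile $v'$ has marginals $F$. By Eq. 12, any price earns at most $T/(1-\epsilon)$ in expectation from a redrawn value.

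Take any auction $M$, and split its payments at $v'$ into three groups.

1. *Bidders with no high opponent.* Consider the auction on $v$ that runs $M$ if nobody is high, serves the high bidder if there is exactly one, and serves nobody otherwise. It is monotone. For a bidder with no high opponent, it replaces the price $P$ of $M$ by $P\wedge T$. This group therefore pays at most $A/(1-\epsilon)$ in expectation.
2. *High bidders with a high opponent.* They pay at most $nT\Pr[y\ge T]/(1-\epsilon)$ in expectation.
3. *Other bidders with a high opponent.* Together they pay at most $y\wedge T$. Profiles with $y<\epsilon T/n$ contribute at most $(\epsilon T/n)\sum_i\Pr[v_i\ge T]\le\epsilon A$, since each posted price earns at most $A$.

The total is at most $(A+\mathbb E[Z_l])/(1-\epsilon)+\epsilon A\le(1+5\epsilon)A$. Taking the infimum over $\pi$ proves Eq. 13. ∎

### 5.3. The Lower Bound for Regular Marginals

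The exponential dependence on $n$ is necessary, even for a crude approximation.

**Theorem 5.** *Let $J\ge2$ be an integer, and suppose that $k_0=\lfloor n/J^J\rfloor\ge4(\ln(2n)+3)$. For any learner with $m\le2^{k_0}/3$ samples per bidder, there are regular marginals $F$ such that, with probability at least $1/2$,*

$$\mathrm{Rob}(M,F)<\frac{12}J\,\mathrm{Opt}(F).$$

Thus every fixed fraction of the optimum requires $2^{\Omega(n)}$ samples. Taking the largest $J$ with $J^J\le\sqrt n$ shows that polynomially many samples can guarantee only an $O(\log\log n/\log n)$ fraction.

*Proof.* Let $X$ have the equal-revenue distribution, $\Pr[X\ge t]=1/t$ for $t\ge1$. Every truncation $X\wedge T$ is regular. Put

$$k_j=J^jk_0,\qquad H_j=2^{k_j},\qquad T_j=2nH_{j-1}.$$

An instance is given by $j\in\{1,\dots,J\}$ and a set $S$ of $k_j$ bidders. Bidders in $S$ have the law of $X\wedge H_j$, and the others have the law of $X\wedge T_j$. Note that $T_j\le H_j$.

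**The optimum is large.** Offer the bidders in $S$ the prices $2^{k_j},\dots,4,2$, one price each, in decreasing order. The revenue is the highest acceptable price, which is at least half the sum of the acceptable prices. Each price contributes $1$ to the expectation of this sum. Hence $\mathrm{Opt}(F)\ge k_j/2$.

**No auction suits most instances.** Fix $M$, and let $Y$ have the law of $X$ conditioned on $X<2$. Let $P_i$ be the random price that bidder $i$ faces when all other bidders bid $Y$. Its law does not depend on the instance. Define $B_{ij}=\Pr[H_{j-1}<P_i\le H_j]$, so that $\sum_jB_{ij}\le1$.

For the instance $(j,S)$, take disjoint events $E_0$ and $E_i$ $(i\in S)$, each of probability $1/T_j$. Couple the values as follows.

- On $E_i$, bidder $i$ has value $(T_jX)\wedge H_j$, and all others have an independent common value $Y$.
- On $E_0$, bidders in $S$ have value $Y$, and the others have value $T_j$.
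- Elsewhere, all values are equal. Their mass is the law of $X$ restricted to $[1,T_j)$, minus $k_j/T_j$ times the law of $Y$.

The last measure is nonnegative because $k_j/T_j\le1/2$. Each bidder receives the value $Y$ on exactly $k_j$ of the events, so the marginals are correct.

The third case contributes at most $\ln T_j$ to the revenue, and $E_0$ contributes at most $1$. On the events $E_i$, the bidders with value $Y$ contribute at most $2k_j/T_j\le1$ in total. Bidder $i$'s contribution on $E_i$ is at most

$$\mathbb E\big[\min\{P_i/T_j,1\}\,\mathbf 1[P_i\le H_j]\big]\le\frac1{2n}+B_{ij}.$$

Our assumption on $k_0$ gives $\ln T_j+3\le k_{j-1}$. Therefore

$$\frac{\mathrm{Rob}(M,F)}{\mathrm{Opt}(F)}\le\frac2J+\frac2{k_j}\sum_{i\in S}B_{ij}.$$

Choose $j$ and then $S$ uniformly at random. The right side has mean at most $4/J$, so it reaches $12/J$ with probability at most $1/3$.

**The samples do not reveal the instance.** Generate the samples by truncating $nm$ independent copies of $X$. The auction learned from the untruncated copies is independent of $(j,S)$, so the preceding bound applies to it. Truncation changes some sample with probability at most $nm/T_1\le1/6$. The learner thus reaches the ratio $12/J$ with probability at most $1/2$ on a random instance, and hence on some fixed instance. ∎

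## 6. Generalization to Matroid Constraints

Now let the seller serve any independent set of a known matroid of rank $r$. Selling $r$ identical items to unit-demand bidders is one example. The only change to the definitions is that $x(v)$ must lie in the matroid polytope.

**Theorem 6.** *Let $\epsilon,\delta\in(0,1)$ and $\rho\in(0,1]$. For any matroid of rank $r$ and any marginals on $[0,1]$, it suffices to have $O((\rho^{-1}\epsilon^{-2}+\epsilon^{-4})\log(2n/\delta))$ samples per bidder to learn, with probability $1-\delta$, an auction with*

$$\mathrm{Rob}(M,F)\ge(1-\epsilon)\mathrm{Val}(F)-\epsilon\rho r.$$

*In particular, $O((H\epsilon^{-2}+\epsilon^{-4})\log(2n/\delta))$ samples give multiplicative error $\epsilon$ for values in $[1,H]$, whatever the rank.*

Lemmas 1–4 hold with the same proofs, except that the first bound of Lemma 4 becomes $\sum_ew_eu_e\le r$. We need a new stand-in auction. We select its stand-ins by the sampling argument of Karger et al. (1995).

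**Lemma 11.** *For every matroid and $0<s\le1/2$, we have $\mathcal E(s)\le9Vs^{1/3}$.*

*Proof.* Take $\theta=s^{1/3}$ and $\tau=s^{2/3}$. Use the floors, caps and numbers $g_i$ of Section 3.1, and write $a(S)=\sum_{i\in S}a_i$ and $g(S)=\sum_{i\in S}g_i$. Posting the floors as prices shows that $a(S)\le2V$ for every independent set $S$.

Start with $B=\emptyset$ and scan the bidders in order. Call a bidder *exposed* if the current $B$ does not span her, and in that case add her to $B$ with probability $\tau$. Let $X$ be the set of exposed bidders. The set $B$ is independent, so $\tau\,\mathbb E[a(X)]=\mathbb E[a(B)]\le2V$. Also $\mathbb E[g(B)]\le\tau V/\theta$ by Eq. 6. Fix an outcome with

$$2s\,a(X)+g(B)\le5Vs^{1/3}.$$

Given $v$, let $\tilde v$ be $v\vee a$ with each coordinate $k\in B$ capped at $b_k$. Draw the winning set $I$ of $M$ at $\tilde v$. Let $A$ consist of the winners who are absent and not exposed. Extend $I\setminus A$ greedily with members of $B$, in order, and call the added set $I'$.

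Fix $l$, and use the subscript $\le l$ for restriction to the first $l$ bidders. The set $A_{\le l}$ is spanned by $B_{\le l}$, and hence by $(I\setminus A)\cup I'_{\le l}$. Since $(I\setminus A)\cup A_{\le l}$ is independent, $|I'_{\le l}|\ge|A_{\le l}|$. The floors are sorted, so $a(I')\ge a(A)$.

The auction $M'$ serves the members of $I\setminus A$ who are not absent, and each $k\in I'$ with $v_k\ge b_k$. Bidders outside $B$ have allocation curves of the first form in the proof of Lemma 5. Bidders in $B$ have curves of the second form, with $\sigma=\Pr[k\in I']$ evaluated at $\tilde v_k=b_k$. Thus $M'$ is an auction.

In $M$, the absent bidders who are not exposed pay at most $\mathbb E[a(A)]\le\mathbb E[a(I')]$. The payment comparison of Lemma 5 therefore gives

$$R_{M'}(v)\ge R_M(\tilde v)-\sum_{i\in X}a_i\mathbf 1[v_i<a_i]-\sum_{k\in B}a_k\mathbf 1[v_k<b_k].$$

Apply Eq. 2 at $\tilde v$. Under $s$-close marginals, the expected shortfall from $\Phi_s$ is at most $g(B)+2s\,a(X)+2\theta\,a(B)\le9Vs^{1/3}$. ∎

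*Proof of Theorem 6.* In the proof of Lemma 8, use Lemma 11 in place of Lemma 7. The left sides of Eq. 10, over $2^{-j}>s$, now sum to $O(Vs^{1/3})=O(Vh^{5/9})$. Eq. 9 becomes

$$\mathrm{Val}(G')\ge V-CVh^{5/9}-2\kappa(V+\rho r).$$

Run Algorithm 1 with $\kappa$ a small constant times $\min\{\epsilon,\epsilon^2/\sqrt\rho\}$, and repeat the proof of Theorem 1. For values in $[1,H]$, rescale and take $\rho=1/H$. Serving a basis at the lowest possible value shows that $\mathrm{Val}(F)\ge\rho r$. ∎

## 7. Conclusion

We have determined the sample complexity of correlation-robust single-item auctions up to constant factors for bounded values. For regular values and fixed accuracy, we have determined it up to the constant in the exponent. The statistical case for the robust model depends on the tails of the marginals. With bounded or MHR values, its dependence on the number of bidders is exponentially better than under independence. With regular values, it is exponentially worse.

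Several questions remain. We do not know the exact rate for MHR marginals, or whether the $\epsilon^{-4}$ term for matroids can be removed. It would also be useful to know whether a logarithmic number of samples suffices for feasibility constraints beyond matroids.

## References

Bei, X., Gravin, N., Lu, P., and Tang, Z. G. Correlation-robust analysis of single item auction. In *SODA*, 2019.

Brustle, J., Cai, Y., and Daskalakis, C. Multi-item mechanisms without item-independence: Learnability via robustness. In *EC*, 2020.

Cai, Y. and Daskalakis, C. Learning multi-item auctions with (or without) samples. In *FOCS*, 2017.

Carroll, G. Robustness and separation in multidimensional screening. *Econometrica*, 85(2), 2017.

Cole, R. and Roughgarden, T. The sample complexity of revenue maximization. In *STOC*, 2014.

Crémer, J. and McLean, R. P. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56(6), 1988.

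Devanur, N. R., Huang, Z., and Psomas, C.-A. The sample complexity of auctions with side information. In *STOC*, 2016.

Dobzinski, S. and Uziely, N. Revenue loss in shrinking markets. In *EC*, 2018.

Fu, H., Haghpanah, N., Hartline, J., and Kleinberg, R. Optimal auctions for correlated buyers with sampling. In *EC*, 2014.

Gravin, N. and Lu, P. Separation in correlation-robust monopolist problem with budget. In *SODA*, 2018.

Guo, C., Huang, Z., and Zhang, X. Settling the sample complexity of single-parameter revenue maximization. In *STOC*, 2019.

Guo, W., Jordan, M. I., and Zampetakis, M. Robust learning of optimal auctions. arXiv:2107.06259, 2021.

He, W. and Li, J. Correlation-robust auction design. *Journal of Economic Theory*, 200, 2022.

Huang, Z., Mansour, Y., and Roughgarden, T. Making the most of your samples. *SIAM Journal on Computing*, 47(3), 2018.

Karger, D. R., Klein, P. N., and Tarjan, R. E. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2), 1995.

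Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

Yang, C. and Bei, X. Learning optimal auctions with correlated valuations from samples. In *ICML*, 2021.

Zhang, W. Correlation-robust optimal auctions. arXiv:2105.04697, 2021.
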